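# Corners of average distance minimizers in convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that minimizers of the average distance problem with a length constraint can have corners when the measure is Lebesgue measure on a convex planar domain. For the isosceles triangle with base 18 and height 13, and for a suitable length, every global minimizer is a simple arc which is not of class $C^1$. The same holds for all nearby lengths and all nearby convex domains, including analytic uniformly convex ones.

**AMS Subject Classification:** 49Q10, 49N60 (primary); 49Q20, 49K10 (secondary)

**Keywords:** average distance functional, Euler equation, corner point, regularity

## 1. Introduction

Let $\Omega\subset\mathbf R^2$ be bounded, open and convex, and let $\ell>0$. The subject of this paper is the problem
$$\min\Big\{F(\Sigma):=\int_\Omega \operatorname{dist}(x,\Sigma)\,dx\ :\ \Sigma\text{ compact and connected},\ \mathcal H^1(\Sigma)\le \ell\Big\},\tag{1.1}$$
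introduced by Buttazzo, Oudet, Stepanov (2002). Its minimizers are finite trees (Buttazzo, Stepanov, 2003; see O'Brien, 2026, for higher dimensions). The basic regularity question is whether the edges of these trees are $C^1$ curves.

Partial regularity was obtained by Santambrogio, Tilli (2005) and Lemenant (2011). The examples of Tilli (2010) show that nothing better than $C^{1,1}$ can be expected. Buttazzo, Mainini, Stepanov (2009) constructed a *stationary* set with a corner in a nonconvex domain, and found obstructions to corners made of circular arcs in convex domains. Minimizers with corners were then produced by Slepčev (2014) and Lu (2017), with $dx$ replaced by a specially constructed nonuniform density. To our knowledge, it has remained open whether a minimizer of (1.1) itself can have a corner.

We prove that it can, for an open set of pairs $(\Omega,\ell)$ (Theorems 3.1 and 5.1). Thus no smoothness or uniform convexity assumption on $\partial\Omega$ ensures $C^1$ regularity. In particular, convex domains do contain stationary sets with corners.

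The proof does not identify the minimizer. We choose a triangle and a length for which the Euler equation, together with one energy comparison, excludes both branching and $C^1$ arcs. The numerical inequalities involved concern explicit elementary functions. They were evaluated by hand, and we give the formulas and values needed to check them.

## 2. The Euler equation for the constrained problem

Let $\Sigma$ be a minimizer. Write $d=\operatorname{dist}(\cdot,\Sigma)$, and let $\pi$ be the a.e. defined projection onto $\Sigma$. The *cell* of $y\in\Sigma$ is the convex set $C_y=\{x\in\mathbf R^2:|x-y|=d(x)\}$.

We use two known facts. The set $\Sigma$ has length $\ell$ and is a tree made of finitely many rectifiable arcs, with branching points of order three (Buttazzo, Stepanov, 2003). At a branching point the arcs meet at $120^\circ$ (Santambrogio, Tilli, 2005).

The next statement is a version of the Euler equation of Buttazzo, Mainini, Stepanov (2009) and Lemenant (2011). For its consequences, compare Lu, Slepčev (2013).

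**Proposition 2.1.** *There is $\lambda\ge0$ such that, for every $\xi:\Sigma\to\mathbf R^2$ Lipschitz with respect to arc length,*
$$\int_\Omega \xi(\pi(x))\cdot\nabla d\,dx=\lambda\int_\Sigma\tau\cdot\xi'\,ds,\tag{2.1}$$
*where $\tau$ is the unit tangent.*

*Proof.* The set $(\mathrm{id}+\varepsilon\xi)(\Sigma)$ has length at most $\ell+\varepsilon\int\tau\cdot\xi'+o(\varepsilon)$. Its energy is at most $F(\Sigma)-\varepsilon\int\xi(\pi)\cdot\nabla d+o(\varepsilon)$. So the left side of (2.1) is nonpositive whenever $\int\tau\cdot\xi'<0$, and the claim follows by linearity. ∎

Assume $\lambda>0$. Testing with fields that approximate a constant on one branch and zero elsewhere shows that $\tau$ has bounded variation, and that
$$\int_{\Omega\cap\pi^{-1}(\Gamma)}\nabla d\,dx=\lambda\tau_\Gamma,\qquad \int_{\Omega\cap C_Q}\frac{x-Q}{|x-Q|}\,dx=\lambda\tau_Q.\tag{2.2}$$
Here $\Gamma$ is a component of $\Sigma\setminus\{y\}$ leaving $y$ in direction $\tau_\Gamma$, and $Q$ is an endpoint with outward tangent $\tau_Q$. In particular $|\Omega\cap C_Q|\ge\lambda$. A *corner* is a jump point of $\tau$ inside an edge.

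Suppose now that $\Sigma\subset\Omega$ is an arc $y(s)$ without corners. Write
$$\tau=\tau(\theta):=(\cos\theta,-\sin\theta),\qquad n=(\sin\theta,\cos\theta),$$
with $\theta$ continuous and of bounded variation. The *upper ray* $a(s)$ is the largest $r$ with $y+rn\in C_y\cap\overline\Omega$. The *lower ray* $b(s)$ is defined likewise with $-n$. Pointwise statements about $ds$ and $d\theta$ are meant a.e. with respect to $ds+|d\theta|$.

**Proposition 2.2.** *One has $ds+a\,d\theta\ge0$, $ds-b\,d\theta\ge0$, and*
$$\Big(\lambda-\frac{a^2+b^2}2\Big)d\theta=(a-b)\,ds.\tag{2.3}$$

*Proof.* Use the parameter $\sigma$ with $d\sigma=ds+|d\theta|$. The map $(\sigma,r)\mapsto y+rn$ is Lipschitz, is injective on $\{-b<r<a\}$, and has Jacobian $|s'+r\theta'|$.

For a fixed point $x=y+rn$, the derivative of $(y-x)\cdot\tau$ at $\sigma$ is $s'+r\theta'$. This is nonnegative if $y$ is nearest to $x$. By the area formula, the areas projecting from above and from below are therefore $a\,ds+\frac12a^2d\theta$ and $b\,ds-\frac12b^2d\theta$. By (2.2), their difference is $\lambda\,d\theta$. ∎

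Where $d\theta\ne0$, put $R=ds/|d\theta|$. Let $(p,q)=(a,b)$ if $d\theta>0$, and $(p,q)=(b,a)$ if $d\theta<0$. Then $q\le R$, and (2.3) gives
$$R\ge\frac\lambda p-\frac p2,\qquad (R-q)^2=(R-p)^2+2(\lambda-p^2).\tag{2.4}$$
If $p<\sqrt\lambda$, it follows that
$$q<p,\qquad R\ge q+\sqrt{2(\lambda-p^2)},\qquad R=\frac{\lambda-p^2}{p-q}+\frac{p+q}2.\tag{2.5}$$
The last expression increases with $q$ and decreases with $p$.

**Proposition 2.3.** (i) *For a.e. $x\in\Omega$ with $d(x)>\sqrt{2\lambda}$ that projects to an interior point of the arc, both rays at $\pi(x)$ are at least $\sqrt\lambda$.*

(ii) *Suppose that $\operatorname{osc}\theta<\pi/2$, that $\sup a<\sqrt\lambda$, and that all lower normals stay in $\Omega$ up to length $\rho$. Let $R_0$ be the essential infimum of $R$ on $\{d\theta>0\}$. Then $R_0\ge\rho$, and every open disc of radius $R_0$ tangent to $\Sigma$ from below misses $\Sigma$. The same holds with the two sides exchanged.*

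*Proof.* (i) If $d\theta=0$, then $a=b$. If $p>\sqrt{2\lambda}$, then (2.3) forces $q>p$. If $q>\sqrt{2\lambda}$, then (2.5) forces $p\ge\sqrt\lambda$.

(ii) The arc is a graph over each of its tangent lines, so comparison with a circle gives the statement on discs. Hence $b\ge\min(R_0,\rho)$. If $R_0<\rho$, then (2.5) gives $R\ge R_0+\varepsilon$ with a fixed $\varepsilon>0$, which is absurd. ∎

## 3. An example of irregular minimizers

Let $T$ be the open isosceles triangle with base 18 and height 13, so that $|T|=117$. Put $\lambda_0=35.2$. By the theorems of Blaschke and Gołąb, the problem
$$\min\{F(\Sigma)+\lambda_0\mathcal H^1(\Sigma):\ \Sigma\text{ compact and connected},\ \mathcal H^1(\Sigma)\le1\}\tag{3.1}$$
has a solution for $\Omega=T$. Let $\ell_*$ be the length of one solution.

**Theorem 3.1.** *One has $0.682\le\ell_*\le1$. Every minimizer of (1.1) with $\Omega=T$ and $\ell=\ell_*$ is a simple arc with at least one corner.*

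The proof takes this section and the next. Fix such a minimizer $\Sigma$ and write $\ell=\ell_*$. Then $\Sigma$ also solves (3.1), and comparison with its dilations gives
$$\eta:=\lambda-\lambda_0\ge0,\qquad \eta=0\ \text{ if }\ell<1.$$

### The data of the triangle

Put $\omega=x/|x|$, and choose the origin so that $\int_T\omega\,dx=0$. The vertices are then $V_\pm=(\pm9,-h_0)$ and $V=(0,13-h_0)$. The base angle is $\alpha=\arctan\frac{13}9=0.96525\ldots$

Let $S_0,S_1,S_2$ be the base, the right side and the left side. Let $T_j$ be the triangle spanned by $0$ and $S_j$, and let $m_j$ be the mean of $\omega$ on $S_j$, equivalently on $T_j$. Write the distance from $y$ to the line of $S_j$ as $D_j(y)=h_j(1-u_j(y))$.

Direct integration, and the condition $\sum|T_j|m_j=0$ which determines $h_0$, give the rounded values
$$h_0=4.40763,\quad h_1=4.89086,\quad |T_0|=39.6687,\quad |T_1|=38.6657,$$
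$$m_0=(0,-0.716105),\qquad m_1=(0.689375,\,0.367340),$$
$$u_0=-0.226879\,y_2,\qquad u_1=0.168108\,y_1+0.116382\,y_2.$$
The data for $S_2$ follow by symmetry.

For a unit vector $e$, define
$$W_j(e)=\int_{T_j}(\omega\cdot e)^+dx,\qquad w=\sum_jW_j,\qquad N(y,e)=\sum_j(1-u_j(y))^2W_j(e).$$
If a ray from $0$ meets $S_j$ at distance $\rho$, the parallel ray from $y$ meets the line of $S_j$ at distance $(1-u_j(y))\rho$. So polar coordinates and (2.2) give
$$\int_T\Big(\frac{x-y}{|x-y|}\cdot e\Big)^+dx\le N(y,e),\qquad \lambda\le N(Q,\tau_Q)\ \text{ at every endpoint }Q.\tag{3.2}$$

Throughout, $\psi=\alpha-\theta$. With $\gamma(\theta)=\log\frac{1+\sin\theta}{\cos\theta}$, set
$$e_0=\frac{h_0^2}2\big[\gamma(\theta)\sin\theta+\cos\theta-1\big],\qquad e_1=\frac{h_1^2}2\Big[\frac{\cos\psi}{\cos\alpha}-1-(\gamma(\alpha)-\gamma(\psi))\sin\psi\Big].$$
For $\tau=\tau(\theta)$ and $0\le\theta\le\theta_*:=\arctan(9/h_0)=1.11539\ldots$, one finds
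$$\begin{aligned}
W_0(\pm\tau)&=12.3716\cos\theta\pm14.2035\sin\theta+e_0,\\
W_1(\tau)&=26.6552\cos\theta-14.2035\sin\theta+e_1,& W_1(-\tau)&=e_1,\\
W_2(-\tau)&=26.6552\cos\theta+14.2035\sin\theta,& W_2(\tau)&=0.
\end{aligned}$$
In the table, $W_j$ means $W_j(\tau(\theta))$ and primes are derivatives in $\theta$.

| $\theta$ | $W_0$ | $W_1$ | $W_0'$ | $-W_1'$ | $e_0$ | $e_1$ |
|---|---|---|---|---|---|---|
| 0 | 12.372 | 26.655 | 14.203 | 14.203 | 0 | 0 |
| 0.1 | 13.776 | 25.273 | 13.870 | 13.564 | 0.049 | 0.169 |
| 0.2 | 15.142 | 23.924 | 13.419 | 13.471 | 0.195 | 0.622 |
| 0.3 | 16.457 | 22.568 | 12.874 | 13.691 | 0.441 | 1.301 |
| 0.4 | 17.714 | 21.180 | 12.267 | 14.082 | 0.788 | 2.160 |
| 0.5 | 18.910 | 19.749 | 11.635 | 14.547 | 1.243 | 3.167 |
| 0.6 | 20.042 | 18.271 | 11.026 | 15.018 | 1.812 | 4.291 |
| 0.7 | 21.118 | 16.747 | 10.503 | 15.444 | 2.505 | 5.510 |
| 0.8 | 22.149 | 15.185 | 10.160 | 15.787 | 3.340 | 6.803 |

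On $[0,\theta_*]$, the maximum of $w$ is $39.066\ldots$ On $[\theta_*,\pi-\theta_*]$, one has $w''+w\ge h_1^2/\sin^2\alpha>35.38$ and both end values are below $35.647$, so $w\le35.68$ there. Since $w$ is even, symmetry gives $w\le39.07$ everywhere.

### A priori estimates

Put $g=|x|-d$ and $G=\int_Tg\,dx$.

**Proposition 3.2.** *One has $G-\lambda_0\ell\ge1.76$.*

*Proof.* Let $\tau=\tau(0.15)$. Compare $\Sigma$ with the union of the segment $[0,0.465\,\tau]$ and its mirror image in the vertical axis.

One segment lowers $\int_T|x|\,dx$ by $\int_0^{0.465}f(s)\,ds$, where $f(s)$ is the integral in (3.2) with $y=s\tau$ and $e=\tau$. In polar coordinates about $s\tau$,
$$f'(s)=-\int_{-\pi/2}^{\pi/2}\rho_s(u)\sin^2u\,du,$$
where $\rho_s$ is the radial function of $T$. Since $u_0(\tau),u_1(\tau)>0$, we have $\rho_s\le\rho_0$. Hence $f'(s)\ge f'(0)=-2\sum u_j(\tau)W_j(\tau)\ge-8.303$. Also $f(0)\ge39.062$.

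Only the points within angle $0.15$ of the downward vertical gain from both segments. The gain counted twice is at most
$$\tfrac23h_0^3\,(0.15-\sin0.15)/\cos^30.15<0.034.$$
Thus $G-\lambda_0\ell\ge2\cdot3.862\cdot0.465-8.303\cdot0.465^2-0.034>1.76$. ∎

**Proposition 3.3.** *The function $g$ has the same mean $\bar g$ on the three sides, and*
$$117\bar g-\lambda_0\ell\ge\max\{1.76,\ 2.64-\eta/2\}.\tag{3.3}$$
*For every $y\in\Sigma$, with $\tau$ oriented away from $y$,*
$$m_j\cdot y-c_j|y|^2\le\bar g\le m_j\cdot y+\frac1{|T_j|}\int_\Sigma W_j(\tau)\,ds,\tag{3.4}$$
*where $c_0=0.0813$ and $c_1=c_2=0.0794$. Moreover*
$$\ell\ge0.682,\qquad\lambda\le39.07,\qquad \max\{0.2277,\,0.3158\,\ell\}\le\bar g\le0.334\,\ell.\tag{3.5}$$

*Proof.* Constant fields in (2.1) give $\int_T\nabla g=0$. By the divergence theorem, this says that the three means agree.

The field $\xi(y)=y$, with $\pi=x-d\nabla d$, gives
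$$0\le\int_T(|x|-x\cdot\nabla d)=G-\lambda\ell=\int_Tx\cdot\nabla g=234\,\bar g-2G.$$
So $117\bar g=\frac32G-\frac12\lambda\ell\ge G$. Since $\eta\ell=\eta$, (3.3) follows from Proposition 3.2.

Next, for $y\in\Sigma$,
$$\omega\cdot y-\frac{|y|^2}{2|x|}\le g(x)\le\max_{y'\in\Sigma}\omega\cdot y'\le\omega\cdot y+\int_\Sigma(\omega\cdot\tau)^+ds.\tag{3.6}$$
Averaging over $S_j$ gives (3.4). Summing the upper bounds with weights $|T_j|$ gives $\lambda\ell\le117\bar g\le39.07\,\ell$. Together with (3.3), this proves (3.5). ∎

**Proposition 3.4.** *Every $y\in\Sigma$ satisfies*
$$|y|\le0.67\ell,\quad |y_1|\le0.62\ell,\quad -0.518\ell\le y_2\le0.5921\ell,\quad m_j\cdot y\le0.3705\ell,$$
$$3.889\le D_0\le5,\qquad 4.37\le D_1,D_2\le5.561,\qquad D_0+D_1\le9.745.$$

*Proof.* For every unit $e$, the mean of $(\omega\cdot e)^2$ is at most $0.5463$ on $S_0$ and at most $0.6355$ on $S_1,S_2$. Let $r=\max_\Sigma|y|/\ell$. By the Cauchy–Schwarz inequality, (3.4) and (3.5), the point $z=y/\ell$ lies in the polygon
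$$m_0\cdot z\ge-0.424,\qquad m_1\cdot z,\ m_2\cdot z\ge-0.482,\qquad m_j\cdot z\le0.334+0.0813r^2.$$
The lower bounds alone give $r\le1.32$. Inspecting the vertices repeatedly then gives $r\le0.75$, $r\le0.675$ and $r\le0.67$. The other bounds are read from the last polygon. ∎

**Proposition 3.5.** *$\Sigma$ is a simple arc.*

*Proof.* Since $4\lambda>117$, there are at most three endpoints. Suppose that three branches leave a point $Z$, in directions $\tau_1,\tau_2,\tau_3$. Let $U_i\subset T$ be the regions projecting onto them. The cell of $Z$ is null, so (2.2) gives
$$\sum_i\int_{U_i}(1-\nabla d\cdot\tau_i)\,dx=117-3\lambda\le11.4.\tag{3.7}$$

The area outside the three endpoint cells is also at most $11.4$. Hence $|\tau-\tau_i|\le11.4/35.2$ on the $i$-th branch, which therefore lies in the cone of half-angle $0.326$ about $\tau_i$.

Let $u(x)\le\pi/3$ be the angle between $x-Z$ and the nearest $\tau_j$. We have $x-Z=(\pi(x)-Z)+d\nabla d$. So if $x\in U_i$ and $u(x)>0.326$, the angle between $\nabla d$ and $\tau_i$ is at least $u(x)$. Thus the left side of (3.7) is at least $\int_{T\cap\{u>0.326\}}(1-\cos u)\,dx$.

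Consider any three rays from $Z$ at mutual angles of $120^\circ$, with lengths $r_i$ in $T$. If they meet three different sides, numbered accordingly, then $234\le\sum r_i\mathcal H^1(S_i)$. Hence $\sum r_i^2\ge234^2/824>66.4$. If two of them meet the same side, then one has length at least $2\cdot3.88$, and the same bound holds.

In polar coordinates, the integral is therefore at least $66.4\,[u-\sin u]_{0.326}^{\pi/3}>11.6$. This contradicts (3.7). ∎

## 4. Arcs without corners are not optimal

We assume throughout this section that $\Sigma$ has no corners. By (2.2),
$$\int|d\theta|\le\frac{117-2\lambda}\lambda<1.33.$$

**Proposition 4.1.** *If a vertex of $T$ has a nearest point in the interior of the arc, its distance from $\Sigma$ is at most $\sqrt{2\lambda}$. The vertices $V_-$ and $V_+$ project onto different endpoints.*

*Proof.* Take a ray from a point of $\Sigma$, directed away from a vertex. By Proposition 3.4, it leaves $T$ within length $5.561/\cos0.22<\sqrt{\lambda_0}$. The first claim now follows from Proposition 2.3(i), applied near the segment joining the vertex to its nearest point.

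Since $d(V_\pm)>9.3>\sqrt{2\lambda}$, the base vertices project onto endpoints. Suppose that one endpoint $Q$ is nearest to both. Then $S_0\subset C_Q$, so $m_0\cdot Q\ge\bar g\ge0.2277$. This gives $u_0(Q)\ge0.0721$ and $Q\in T_0$.

We have $(x-Q)\cdot\tau_Q\ge0$ on $S_0$. As $Q\in T_0$, it follows that $\tau_Q=\tau(\theta)$ with $\theta\in[\theta_*,\pi-\theta_*]$. There $W_0\ge25.51$ and $w\le35.68$. Also $|u_1|,|u_2|\le0.137$. Hence
$$N(Q,\tau_Q)\le0.861\,W_0+1.293\,(w-W_0)<35.12,$$
contrary to (3.2). ∎

Let $P$ and $Q$ be the endpoints nearest to $V_-$ and $V_+$ respectively. Then $P_1\le Q_1$. Orient $\Sigma$ from $P$ to $Q$, and put
$$A=\frac{D_1}{\cos\psi}\ge a,\qquad B=\frac{D_0}{\cos\theta}\ge b,\qquad M=5.83,$$
with the value $+\infty$ when a denominator is nonpositive. Along the arc,
$$dD_1=-\sin\psi\,ds,\quad dD_0=-\sin\theta\,ds,\quad dA=-\tan\psi\,(ds+A\,d\theta),\quad dB=\tan\theta\,(B\,d\theta-ds).\tag{4.1}$$
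By (2.4),
$$R\ge2.966\ \text{ where }A\le\sqrt{\lambda_0},\ d\theta>0;\qquad R\ge3.12\ \text{ where }B\le M,\ d\theta<0.\tag{4.2}$$

**Proposition 4.2.** *Suppose that $B\le M$ on $\Sigma$. Then the upper tangent discs of radius $M$ miss $\Sigma$. Moreover, $d\theta<0$ is possible only where the upper normal leaves $T$ at a distance less than $B$. In particular $d\theta\ge0$ where $|\theta|\le0.2$.*

*Proof.* Upper normals stay in $T$ up to length $4.37$. Proposition 2.3(ii) gives $a\ge4.37$. Then (2.5) gives $R\ge5.9>M$ where $d\theta<0$, which proves the claim on discs.

Where $d\theta<0$, we have $a<b\le B\le M$, so the upper ray ends on $\partial T$. For $|\theta|\le0.2$, the upper normal has length at least $4.37/\cos(\alpha-0.2)>M$ in $T$. ∎

We first exclude that the apex projects to an interior point.

**Proposition 4.3.** *Every point of $\Sigma$ nearest to $V$ is an endpoint.*

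*Proof.* Let $O$ be an interior nearest point. By reflection we may assume $O_1\le0$. Then $\vartheta:=\theta(O)\in[0,0.078]$. Proposition 4.1 gives $|V-O|\le\sqrt{2\lambda}$, so
$$O_2\ge0.2018-0.1192\,\eta.\tag{4.3}$$
On each of the two arms, let $s$ be the length from $O$ and $\varphi$ the angle of descent. Thus $\varphi=\theta$ on the right arm and $\varphi=-\theta$ on the left.

*Step 1: the arms descend slowly.* On the right arm, take an interval that starts at $\theta=\vartheta$ and on which $0\le\Delta:=\theta-\vartheta\le0.5$. There $D_1\le D_1(O)\le\sqrt{2\lambda}\cos(\alpha-\vartheta)$, so $A\le\sqrt{2\lambda}$. By (2.4) and (4.1),
$$d\big[(\lambda+A^2/2)\cos\psi\big]=\sin\psi\,\big[(\lambda-A^2/2)\,d\theta-A\,ds\big]\le0.$$
Hence $A^2\le2\lambda\frac{1-c}{1+c}$, where $c=\tan(\alpha-\vartheta)\sin\Delta+\cos\Delta-1$. Where $d\theta>0$, (2.4) now gives
$$R\ge\sqrt{2\lambda_0}\,\frac c{\sqrt{1-c^2}}\ge8.7\,\Delta.$$
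On the left arm, $\vartheta$ is replaced by $-\vartheta$ and the constant $8.7$ improves to $11.5$. Integration gives
$$\varphi\le0.078+0.48\sqrt s\ \text{ on the right},\qquad\varphi\le0.418\sqrt s\ \text{ on the left}.\tag{4.4}$$

*Step 2: $\ell=1$.* We have
$$W_0(\tau(\varphi))\le12.372+14.2035\sin\varphi\qquad(|\varphi|\le0.6),\tag{4.5}$$
and $W_0\le12.372$ for ascending directions. By (4.4), $\int\varphi^+ds\le0.398$. So (3.4), with $j=0$ and $y=O$, gives
$$117\bar g-\lambda_0\ell+83.784\,O_2\le17.964.$$
By (3.3), $O_2\le\min\{0.194,\ 0.183+0.006\eta\}$. Comparison with (4.3) shows that $\eta\ge0.15$. Therefore $\ell=1$.

Since $O$ is nearest to $V$, we have $y_2\le0.22$ on $\Sigma$. Thus $B<M$ where $|\theta|\le0.56$. By (4.2) and (4.4), this holds on the whole arc. Proposition 4.2 then gives $\varphi\ge0$ on the right arm and $\varphi\ge-0.078$ on the left. It also shows that $\varphi$, once positive, stays positive. We may now use (4.5) on both arms, and obtain
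$$P_2+Q_2\le-0.0322+0.012\,\eta.\tag{4.6}$$

*Step 3: the position of $P$.* Let $\sigma$ be the length of the left arm. Put $\delta=(O_2-P_2)^+$ and $I=\int\theta^2ds$. By (4.4),
$$-P_1\ge\sigma-0.0437\sigma^2-0.0001,\qquad\delta\le0.2787\,\sigma^{3/2},$$
$$I\le0.0002+0.0874\sigma^2+0.0061(1-\sigma)+0.05(1-\sigma)^{3/2}+0.1152(1-\sigma)^2.$$
In particular $\sigma\le0.64$.

Suppose that $\delta>0.115$. Then $\sigma>0.554$ and $-P_1>0.54$, so $P_2<0$ by Proposition 3.4. Also $0<\varphi(P)\le0.34$. For angles in this range, $N(y,\tau)$ decreases in $y_1$, is convex in $y$, and is at most $35.18$ at $(0.54,0)$ and at $(0.54,-0.518)$. After reflection, this contradicts (3.2) at $P$. So $\delta\le0.115$.

The bounds for $I$ and $\delta$ are convex in $\sigma$. Checking $\sigma=0$, $0.554$ and $0.64$ gives
$$I\le0.172,\qquad I/2+0.6\,\delta\le0.103.$$

Put $\zeta=0.2018-0.1192\eta-\delta$, so that $P_2\ge\zeta$ and $\zeta\le0.184$. We claim that $-P_1\le0.521-0.6\zeta$. For $\zeta\le-0.165$ this follows from Proposition 3.4. Otherwise, consider the concave function $m_1\cdot y-0.0794|y|^2$, which increases in both coordinates for $|y|\le1$. It exceeds $0.334$ at $(0.62,-0.165)$ and at $(0.4106,0.184)$, hence at $(0.521-0.6\zeta,\zeta)$. The claim follows from (3.4) and (3.5).

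*Step 4: the contradiction at $Q$.* We have $Q_1-P_1\ge1-I/2$, so $Q_1\ge0.294$. Recall also that $Q_2\le0.22$. With $\eta'=\min(\eta,2.85)$, Step 3 and (4.6) give
$$Q_1\ge0.497-0.072\,\eta',\qquad-0.518\le Q_2\le-0.119+0.132\,\eta'.$$
For $0\le\theta\le0.56$, the formulas of Section 3 give
$$\begin{aligned}N&\le35.13&&\text{at }(0.497,-0.119)\text{ and }(0.497,-0.518),\\ N&\le37.97&&\text{at }(0.2918,0.2572)\text{ and }(0.2918,-0.518).\end{aligned}$$
By monotonicity and convexity, $N(Q,\tau_Q)\le35.13+\eta'<\lambda$. This contradicts (3.2). ∎

By reflection we may now assume $V\in C_P$. Then $S_2\subset C_P$, and so
$$m_2\cdot P\ge\bar g.\tag{4.7}$$
With Proposition 3.4 this gives $P_1<0$. Both $V-P$ and $V_--P$ have nonpositive scalar product with the initial tangent, so $0<\theta(P)<1.19$.

**Proposition 4.4.** *One has $B<M$ on $\Sigma$.*

*Proof.* Proposition 3.4 gives the following four facts:

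- $B<M$ if $|\theta|\le0.54$;
- $B>M$ if $\theta>0.841$;
- $A<\sqrt{\lambda_0}$ if $0.61\le\theta\le1.32$;
- $A>\sqrt{\lambda_0}$ if $\theta<0.22$.

*Step 1: $B(P)<M$.* Suppose instead that $B(P)\ge M$.

If $P_2<0.08$, then $\theta(P)\ge0.692$. As long as the arc descends, $B\le M$ wherever $\theta\le0.692$. So (4.2) gives $\theta\ge0.37$ everywhere, and hence $W_1/|T_1|\le0.5587$. Adding (4.7) to (3.4) with $j=1$, and using (3.3), we get
$$0.7347\,P_2\ge2\bar g-0.5587\,\ell\ge0.043\,\ell+0.03.$$
This forces $P_2>0.08$. So $P_2\ge0.08$ in any case, and consequently $\theta:=\theta(P)\in[0.54,\theta_*]$.

For such $\theta$, the function $N(P,-\tau)$ decreases in each of the coordinates $m_2\cdot P$ and $P_2$. By (3.5), (4.7) and Proposition 3.4, these satisfy
$$P_2\ge p(\theta):=\max\{0.08,\ M\cos\theta-h_0\},\qquad m_2\cdot P\ge\max\{0.2277,\ 0.53\,p(\theta)\}.$$
Inserting the lower bounds gives an explicit function of $\theta$:

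| $\theta$ | 0.54 | 0.592 | 0.65 | 0.6924 | 0.8 | $\theta_*$ |
|---|---|---|---|---|---|---|
| bound for $N$ | 34.3 | 35.03 | 34.99 | 35.13 | 34.73 | 33.8 |

Its maximum is at the point $\theta=0.6924\ldots$ where $p$ reaches $0.08$. Thus $N(P,-\tau)<\lambda_0$, contrary to (3.2).

From now on, suppose that $B\ge M$ somewhere. Since $0<\theta(P)\le0.841$, (4.2) gives $-0.33<\theta<1.18$ on $\Sigma$.

*Step 2: $A<\sqrt{\lambda_0}$ everywhere.* A point with both $A\ge\sqrt{\lambda_0}$ and $B\ge M$ would have $\theta\in[0.54,0.61]$ and $D_0+D_1>10$, which is impossible.

So if the claim fails, there is a subarc on which $A\le\sqrt{\lambda_0}$ and $B\le M$, with $A=\sqrt{\lambda_0}$ at one end and $B=M$ at the other. Let $\theta_A,\theta_B$ be the angles at these ends. Both $D_0$ and $D_1$ decrease along the subarc.

Suppose that the $A$-end comes first. Then (4.1) and (4.2) give $0\le\theta_B-\theta_A\le0.338$ and, at that end,
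$$D_0\ge2.864\cos\theta_B+2.966\cos\theta_A,\qquad D_1\ge5.932\cos(\alpha-\theta_A).$$
Since $D_0\le5$, we have $\theta_A\ge0.34$. So $(\theta_A,\theta_B)$ lies in the convex hull of
$$(0.34,0.34),\quad(0.34,0.678),\quad(0.503,0.841),\quad(0.841,0.841).$$

Suppose that the $B$-end comes first. Then $0\le\theta_B-\theta_A\le0.321$ and, at that end,
$$D_0=M\cos\theta_B,\qquad D_1\ge3.12\cos(\alpha-\theta_B)+2.812\cos(\alpha-\theta_A).$$
At the other end, $3.889\le D_0\le M\cos\theta_B-3.12(\cos\theta_A-\cos\theta_B)$. For $\theta_B\ge0.73$ this gives $\theta_B-\theta_A\le2.7(0.841-\theta_B)$. So $(\theta_A,\theta_B)$ lies in the convex hull of
$$(0.54,0.54),\quad(0.219,0.54),\quad(0.409,0.73),\quad(0.841,0.841).$$

In both cases, the lower bound for $D_0+D_1$ is concave and exceeds $9.76$ at the four listed points. This contradicts Proposition 3.4.

*Step 3: $B$ cannot reach $M$.* Proposition 2.3(ii) now gives $b\ge3.88$. Where $5.8\le B\le M$, we have $A\le5.7$: use $D_1\le5.561$ if $\theta\ge0.75$, and $D_0+D_1\le9.745$ otherwise. At such points, (2.5) gives $R\ge6.2>B$ if $d\theta>0$. So $dB\le0$ there, by (4.1). Since $B(P)<M$, the value $M$ is never reached. ∎

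*Proof of Theorem 3.1.* It remains to exclude the present configuration. By Propositions 4.2 and 4.4, we have $0<\theta\le0.841$, and $d\theta<0$ only where $a=A<B$. By (4.1), $A$ is nonincreasing.

Put $\Theta=\theta(Q)$ and $t(y)=(1-u_0(y))/(1-u_1(y))$. Below, $u_0,u_1,t$ without an argument are evaluated at $Q$. We bound $\Theta$ through the equilibrium of $Q$, and then show that the arc is too long to turn so little.

*Step 1: equilibrium at $Q$.* The point $Q+A(Q)n$ belongs to $C_Q$. If $A(Q)\le M$, this is Proposition 4.2. Otherwise $d\theta\ge0$ everywhere, and $\Sigma$ lies below its tangent at $Q$.

Since $\operatorname{osc}\theta<\pi/2$, we also have $C_Q+\mathbf R_+\tau_Q\subset C_Q$. Let $K=T\cap\{(x-Q)\cdot\tau_Q\ge0\}$. Then $T\cap C_Q\subset K$, and $C_Q$ contains all of $K$ above the tangent line. So (2.2) gives
$$\int_K\frac{x-Q}{|x-Q|}\cdot n\,dx\le0.$$

Replace the radial function of $K$ by the upper bound used in (3.2). The integral becomes $-(1-u_1)^2W_1'(\Theta)-(1-u_0)^2W_0'(\Theta)$. Since $Q_1\ge P_1+\ell\cos0.841>0$, this replacement only adds the triangle with vertices
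$$V_+,\qquad Q+(1-u_0)V_+,\qquad Q+(1-u_1)V_+.$$
Its area is at most $13.2(u_1-u_0)^2$, and the integrand on it is at most $0.43$. Consequently
$$-W_1'(\Theta)\le t^2W_0'(\Theta)+6(t-1)^2.$$
As $t>0.7$, this means $t\ge t^*(\Theta)$, where $t^*$ is the larger root. The function $t^*$ increases on $[0.29,0.841]$, with values

| $\Theta$ | 0.3 | 0.35 | 0.376 | 0.4 | 0.46 |
|---|---|---|---|---|---|
| $t^*$ | 1.0310 | 1.0497 | 1.0602 | 1.0703 | 1.0968 |

By (3.2),
$$\lambda\le(1-u_1)^2\,(W_1+t^2W_0).\tag{4.8}$$
Hence $\Xi:=\log^+(\lambda/A(Q)^2)$ is at most $\log^+[\cos^2(\alpha-\Theta)(W_1+t^2W_0)/h_1^2]$. This expression is nondecreasing in $t$ and $\Theta$. Evaluating it on the curve $t=t^*(\Theta)$ gives
$$\begin{aligned}t\le1.03\ &\Longrightarrow\ \Theta\le0.298,\quad\Xi\le0.031,\\ t\le1.06\ &\Longrightarrow\ \Theta\le0.376,\quad\Xi\le\min\{\log1.19,\ 0.047+5.2\,(t-1.033)^+\}.\end{aligned}\tag{4.9}$$

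*Step 2: the arc is convex.* We have
$$u_1-u_0=0.243856\,m_1\cdot Q-0.354254\,m_0\cdot Q.$$
By (3.3), treating $\ell<1$ and $\ell=1$ separately,
$$-0.11039\,\bar g+0.0087\,\ell^2\le-0.016\,\ell-0.0101.\tag{4.10}$$
Apply (3.4) at $Q$, using the lower bound for $j=1$ and the upper bound for $j=0$. Since $W_0(-\tau)\le12.372$, we get $u_1-u_0\le0.0945\,\ell-0.0101$. Hence $t\le1.095$ and $\Theta\le0.46$.

At points with $\theta\le0.47$ and $t(y)\le1.11$, one has $A>B$, so $d\theta\ge0$. At such points $t(y)$ also increases with $s$ whenever $t(y)\ge1.06$. Following the arc backwards from $Q$, we conclude that
$$d\theta\ge0,\qquad A>B,\qquad t(y)\le\max\{t,1.06\}\qquad\text{on }\Sigma.$$
The quantity $(V-y)\cdot\tau$ is nonpositive at $P$ and decreases. So all upper normals meet $S_1$, and $a=A$.

*Step 3: a sharper bound on $t$.* Write
$$Q-P=L\,\tau(\theta_m)=(X,-\delta),\qquad z=D_1(P)-D_1(Q)=X\sin\alpha-\delta\cos\alpha.$$
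By convexity of the arc, for $x\in S_0$ the maximum in (3.6) is attained at $P$ or at $Q$. On $S_1$, use the lower bound in (3.6) at both $P$ and $Q$. This gives
$$m_1\cdot Q+\frac{L\,e_1(\theta_m)}{|T_1|}-c_1(0.67\ell)^2\le\bar g\le m_0\cdot Q+\frac{L\,W_0(-\tau(\theta_m))}{|T_0|}.$$
On $[0,0.46]$ one has
$$0.008931\,W_0(-\tau)-0.006306\,e_1\le0.1121\cos\theta-0.1456\sin\theta,$$
with near equality at $\theta=0.2$. Combining these with (4.10), we obtain
$$u_1-u_0\le0.0961X-0.1456\,\delta-0.0101\le0.1169\,z-0.079\,\delta-0.0101.$$

The upper bound in (3.4) for $j=1$, with $e_1(0.46)<2.75$, gives $m_1\cdot Q\ge0.244\,\ell$. Hence $u_1\ge0.031$. Denote division by $1-u_1$ by a hat. Since $\ell\cos0.23\le L\le1$, we get
$$0.682\le\hat L\le1.12,\qquad t-1\le0.1169\,\hat z-0.079\,\hat\delta-0.0104.\tag{4.11}$$

*Step 4: integration of the Euler equation.* Since $a=A>b$, (2.3) gives $d\theta>0$ and $A\le\sqrt{2\lambda}$. By (4.1),
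$$\frac{dD_1}{D_1}=\frac R{A+R}\,\frac{dA}A.$$
Where $A\ge\sqrt\lambda$, (2.4) forces $R\le A-\sqrt{2A^2-2\lambda}$. Therefore, for $1\le r\le\sqrt2$,
$$A(y)\ge r\sqrt\lambda\ \Longrightarrow\ \frac{D_1(P)}{D_1(y)}\le\Gamma(r):=\exp\int_r^{\sqrt2}\frac{\rho-\sqrt{2\rho^2-2}}{2\rho-\sqrt{2\rho^2-2}}\,\frac{d\rho}\rho.\tag{4.12}$$
The substitution $\rho=\cosh v$ gives $\Gamma(1.2)<1.0144$, $\Gamma(1.1)<1.0353$ and $\Gamma(1)<1.0725$.

Suppose that $t\le1.06$. Then Step 2 and (4.9) give $b/A\le0.86$ and $\lambda/A^2\le1.19$ on $\Sigma$. So (2.5) gives $R\le\frac73A$ where $A<\sqrt\lambda$. Integrating over the whole arc,
$$t\le1.06\ \Longrightarrow\ \log(1+\hat z/h_1)\le0.07+0.35\,\Xi.\tag{4.13}$$

*Step 5: the case $\hat z\le0.45$.* Since $\hat z=\hat L\sin(\alpha-\theta_m)$, (4.11) gives $\theta_m\ge0.244$. Thus $\hat\delta\ge0.365\,\hat z$, and so $t\le1.03$. By (4.9), $\theta_m\le\Theta\le0.298$, whence $\hat z\ge0.42$. The left side of (4.13) then exceeds $0.082$, while the right side is below $0.081$. This is a contradiction.

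*Step 6: the case $\hat z\ge0.45$.* By (4.8) and (4.11),
$$\frac{D_1(P)}{\sqrt\lambda}\ge\frac{h_1+\hat z}{\sqrt{39.07+38.8\,(0.1169\,\hat z-0.0104)}}\ge0.837.$$
By (4.12), once $D_1$ has fallen to $D_1(P)/\Gamma(r)$, we have $\cos\psi=D_1/A\ge0.837/(r\Gamma(r))$. By convexity this bound persists afterwards. For $r=1.2,\ 1.1,\ 1$ it gives, respectively,
$$\frac{\sin\theta}{\sin\psi}\ge0.205,\quad0.321,\quad0.455.$$
Since $\delta=\int\frac{\sin\theta}{\sin\psi}\,|dD_1|$, it follows that
$$\hat\delta\ge0.455\,\hat z-0.016\,(h_1+\hat z)\ge0.439\,\hat z-0.0783.$$
With $\hat X\le1.12$, this gives $\hat z\le0.773$. By (4.11),
$$t\le1.033+0.083\,(\hat z-0.45)\le1.06.$$
Now (4.9) and (4.13) yield
$$\log(1+\hat z/h_1)\le0.0865+0.152\,(\hat z-0.45).$$
The left side is concave. It exceeds $0.088$ at $\hat z=0.45$ and $0.146$ at $\hat z=0.773$. So the inequality fails on the whole interval, and $\Sigma$ must have a corner. ∎

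## 5. The case of smooth domains

The corner is not caused by the lack of smoothness of $\partial T$.

**Theorem 5.1.** *There is $\varepsilon>0$ with the following property. If $\Omega$ is open and convex, $|\Omega\triangle T|<\varepsilon$ and $|\ell-\ell_*|<\varepsilon$, then every minimizer of (1.1) is a simple arc with at least one corner. In particular, this holds for some uniformly convex domains with real analytic boundary.*

*Proof.* Suppose not. Then there are $\Omega_k\to T$, $\ell_k\to\ell_*$ and minimizers $\Sigma_k$ that are not arcs with a corner. Along a subsequence, $\Sigma_k\to\Sigma$ in the Hausdorff distance. By Gołąb's theorem and rescaling of competitors, $\Sigma$ is a minimizer for $(T,\ell_*)$.

The projections converge a.e., so (2.1) with $\xi(y)=y$ gives $\lambda_k\to\lambda$. The contradiction in Proposition 3.5 is strict, and its integral lower bound passes to the limit. Hence $\Sigma_k$ is an arc for large $k$, and by assumption it has no corner. Since the lengths converge to $\mathcal H^1(\Sigma)$, the arc length parametrizations converge to that of $\Sigma$. In particular the endpoints converge.

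Let $O$ be a corner of $\Sigma$, with turning angle $2\varphi$. Let $\rho$ be the radial function of $C_O\cap\overline T$ in the sector between the two outer normals. By (2.2),
$$\int_{-\varphi}^{\varphi}\frac{\rho(u)^2}2\cos u\,du=2\lambda\sin\varphi\le117-2\lambda.$$
In particular $0<2\varphi<\pi$.

At each of its boundary points, $C_O$ has a support line within distance $1/2$ of $O$. Since $T$ is a polygon, $\rho$ cannot be identically $\sqrt{2\lambda}$. Thus $C_O\cap T$ contains, in its interior, a closed disc on which $d>\sqrt{2\lambda}$.

For large $k$, this disc projects onto interior points of $\Sigma_k$ close to $O$. By Proposition 2.3(i), there are points $y_k\in\Sigma_k$ with $y_k\to O$ at which both rays are at least $\sqrt{\lambda_k}$. In the limit we obtain two open discs, externally tangent at $O$ and disjoint from $\Sigma$. This is impossible, because $0<2\varphi<\pi$. ∎

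**Remark 5.2.** By (2.1), these minimizers are stationary for $F+\lambda\mathcal H^1$ in the sense of Buttazzo, Mainini, Stepanov (2009). We have not shown that they minimize this penalized functional among sets of arbitrary length.
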